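# A Randomized Polynomial Simplex Method for Semidefinite Programming Based on Shifted Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rendl and Wolkowicz solved the trust region subproblem by a dual simplex method for a semidefinite program with two constraints. We extend this approach to any number of constraints and prove a worst-case polynomial bound. The method follows one continuous path of complementary solutions, through extreme points and edges of feasible sets whose bounds have been shifted. The shifts are random and are adapted by a multiplicative rule.

We assume that the identity matrices are primal and dual feasible, as they are after the standard self-dual embedding. For every such program of order $n$ with $m$ constraints, the method returns a feasible pair with duality gap at most $\epsilon$ after an expected $O(mn^3+n^{7/2}\log(n/\epsilon))$ pivots. If complementary slackness is kept to a small tolerance $\kappa$, then the expected number of Newton continuation steps, in real arithmetic, is polynomial in $n$, $\log(1/\epsilon)$ and $\log(1/\kappa)$. The data may be degenerate, and no condition number appears. The objective value need not be monotone along the path.

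**Key words:** semidefinite programming, simplex method, parametric programming, randomized algorithms, monotone operators.

**AMS Subject Classification:** Primary: 90C22, 90C49; Secondary: 90C31, 68W20.

## 1 Introduction

A semidefinite program, SDP, asks for the minimum of a linear function over an affine section of the positive semidefinite cone. We present a simplex method for this problem. The expectation in its complexity bound is taken only over the random choices of the method.

Let $\mathcal S$ be the space of real symmetric block diagonal matrices of order $n\ge2$ with a fixed block structure, and let $N=\dim\mathcal S$. One block gives the usual SDP, and $n$ blocks give linear programming, LP. We write $\langle X,S\rangle=\operatorname{trace}XS$. The Frobenius norm is $\|\cdot\|$ and the spectral norm is $\|\cdot\|_2$. Consider the pair

$$
\begin{array}{lll}
(P)&\min\ \langle C,X\rangle&\text{subject to } \langle A_i,X\rangle=b_i\ (i=1,\d,m),\quad X\succeq0,\\[2pt]
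(D)&\max\ b^ty&\text{subject to } S=C-\sum_i y_iA_i\succeq0.
\end{array}
$$

The $A_i$ are taken to be orthonormal, without loss of generality.

$$\textbf{Assumption: } X=I \text{ and } S=I \text{ are feasible.}\tag{1.1}$$

This is the usual starting assumption for path following. Any known point on the central path can be scaled to $(I,I)$. The self-dual embedding [9] turns an arbitrary SDP into a pair of order $O(n)$ that satisfies (1.1).

Given *shifts* $E,F\in\mathcal S$, the *shifted problem* is to satisfy the linear equations of (P) and (D) together with

$$X\succeq E,\qquad S\succeq F,\qquad (X-E)(S-F)=\kappa I.\tag{1.2}$$

For $\kappa=0$ these are the optimality conditions for minimizing $\langle C-F,X\rangle$ with the bound $X\succeq E$. When the shifts, or one right-hand side, move along a line segment, the solution moves along a curve that we call a *leg*. A *pivot* is a point where the rank of $X-E$ changes.

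For LP, following a leg is the parametric simplex method [8], and a pivot is the entering or leaving of one variable. For SDP, the range of $X-E$ also rotates between pivots. Both effects have to be bounded.

### 1.1 Background

Rendl and Wolkowicz [18] wrote the trust region subproblem, (TRS), as an SDP with two constraints. They moved one multiplier until primal feasibility was reached, preserving dual feasibility and complementary slackness on the way. They presented this as an instance of carrying LP techniques over to SDP.

Pataki [16] defined basic solutions and a simplex-type method for general cone programs. Zhadan [22] gave a primal method with local convergence. Generic nondegeneracy is established in [1], and the geometry of parametric solution paths is studied in [4, 10]. We know of no worst-case polynomial bound for a simplex-type method for SDP.

More is known for LP. Borgwardt [5] analyzed random programs, and Spielman and Teng [21] analyzed programs perturbed by noise of size $\sigma$. Such smoothed bounds grow like a power of $1/\sigma$, and Bach and Huiberts [3] determined the optimal power. Bach, Black, Huiberts and Kafer [2] treat the bound perturbations used in solvers, in terms of tolerances and scaling parameters. Since the noise limits the accuracy, a bound of this type does not give a logarithmic dependence on $1/\epsilon$.

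The closest work is the randomized polynomial simplex algorithm for LP of Kelner and Spielman [12]. They reduce LP to a boundedness question, for which the right-hand side is free, and choose that side at random. When a run takes too long, they adjust the distribution and start again. We take from them the idea of adapting the perturbation to the instance. Their count of pivots rests on a lower bound for the expected length of an edge of a planar shadow, which does not apply to curved sets. Our count uses monotonicity of the optimality conditions, and our method does not restart.

Other ingredients also have precedents. The change of coordinates is that of Nesterov and Todd [14], and its update is in the spirit of the rescaling methods of [7, 17]. Section 2 uses the parametrization of Minty [13] and Robinson [19], with the smoothing used in [6]. Counting Newton steps by an integral of a condition number follows Shub [20].

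### 1.2 Outline

Our result is the following.

**Theorem 1.1** *Suppose that (1.1) holds. Let $0<\epsilon<1$ and $0\le\kappa\le10^{-6}\epsilon/n$. The algorithm of Section 4 follows $m+O(n\log(n/\epsilon))$ legs and returns a feasible pair for (P), (D) with $\langle X,S\rangle\le\epsilon$. Moreover:*

1. *Let $\kappa=0$. With probability one the legs form a continuous path. At all but finitely many of its points, one of $X,S$ is an extreme point of its current shifted feasible set, and the other is an extreme point or lies on an edge. The expected number of pivots is*
$$O\big(mn^3+n^{7/2}\log(n/\epsilon)\big).$$
*For LP it is $O\big((mn^2+n^{5/2}\log(n/\epsilon))\log n\big)$.*

2. *Let $\kappa>0$. The expected number of continuation steps needed to follow all the legs is*
$$O\big(n^8\,(m+n\log(n/\epsilon))\log(n/\kappa)\big).$$

*All implied constants are absolute.*

A *continuation step* is a Newton iteration, for at most $N+1$ equations, that is started inside its region of quadratic convergence. We work in exact real arithmetic. Spectral decompositions and the limits of these Newton iterations are treated as computable. No claim is made about bit complexity.

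Section 2 describes the legs. Section 3 bounds the cost of one leg with random data, in terms of the size of its solutions relative to the noise. Section 4 gives the rule for the shifts. The main point there, Theorem 4.1, is that this relative size stays polynomially bounded while the duality gap tends to zero geometrically.

## 2 Duality and Parametric Paths

### 2.1 One Equation for a Primal-Dual Pair

Let $L$ be the orthogonal complement of the $A_i$. By (1.1), the linear equations say that $X\in I+L$ and $S\in I+L^\perp$. Any two such pairs satisfy

$$\langle X,S'\rangle+\langle X',S\rangle=\langle X,S\rangle+\langle X',S'\rangle.\tag{2.1}$$

In particular the gap $\langle X,S\rangle=\operatorname{trace}(X+S)-n$ is an affine function of the pair.

For $\nu\ge0$ and $Z\in\mathcal S$, define

$$|Z|_\nu=(Z^2+4\nu^2I)^{1/2},\qquad U=\tfrac12(|Z|_\nu+Z),\qquad V=\tfrac12(|Z|_\nu-Z).$$

This is a bijection between $\mathcal S$ and the pairs $U,V\succeq0$ with $UV=\nu^2I$.

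Let $\mathcal I$ be the identity operator on $\mathcal S$. For a self-adjoint operator $W$ with $0\preceq W\preceq\mathcal I$, put

$$\mathcal N_W(Z)=WU-(\mathcal I-W)V=\tfrac12\big(Z+(2W-\mathcal I)|Z|_\nu\big).$$

Recall that the derivative of a smooth matrix function $Z\mapsto\varphi(Z)$ is self-adjoint. Its eigenvalues are divided differences of $\varphi$ at the eigenvalues $z_i$ of $Z$, and they include the numbers $\varphi'(z_i)$. Hence $Z\mapsto|Z|_\nu$ is nonexpansive for $\nu>0$, and by continuity for $\nu=0$. Therefore

$$\langle\mathcal N_W(Z)-\mathcal N_W(Z'),Z-Z'\rangle\ge\|\mathcal N_W(Z)-\mathcal N_W(Z')\|^2.\tag{2.2}$$

We write $J$ for the derivative of $\mathcal N_W$. It exists if $\nu>0$ or if $Z$ is nonsingular. By (2.2), $\langle h,Jh\rangle\ge\|Jh\|^2$. Thus $\|J\|_2\le1$ and

$$\langle h,Jh+\alpha h\rangle\ge\tfrac12\|Jh+\alpha h\|^2,\qquad0\le\alpha\le1.\tag{2.3}$$

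For $\nu>0$, the same divided differences show that $J$ is invertible, with

$$\|J^{-1}\|_2\le4+\|Z\|^2/\nu^2.\tag{2.4}$$

All our problems have the form

$$W(U-B)=(\mathcal I-W)(V-B'),\tag{2.5}$$

that is, $\mathcal N_W(Z)=q$ with *data* $q=WB-(\mathcal I-W)B'$. If $W$ is the orthogonal projector onto $L^\perp$, then (2.5) says that $U\in B+L$ and $V\in B'+L^\perp$.

**Lemma 2.1** *Suppose that $B,B'\succeq\beta I$ with $\beta>0$. Then the solutions $Z$ of (2.5) form a nonempty convex set, which is a single point if $\nu>0$. Every solution satisfies*
$$\operatorname{trace}(U+V)\le(\langle B,B'\rangle+n\nu^2)/\beta.$$

**Proof.** Put $h=U-B+V-B'$. Then $V-B'=Wh$ and $U-B=h-Wh$, so $\langle U-B,V-B'\rangle\ge0$. Expanding this inequality gives the bound.

Fix $\nu>0$. Among positive definite pairs $(B,B')$, those for which (2.5) is solvable form an open set by (2.4) and a closed set by the bound. They include $(\nu I,\nu I)$, and so they include all such pairs. Letting $\nu\downarrow0$ gives a solution for $\nu=0$.

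Preimages of points under a continuous monotone map are convex. For $\nu>0$ they are also discrete. □

In particular, for each $\mu>0$ there is a feasible *central pair* with $X(\mu)S(\mu)=\mu I$. We use it only in the analysis.

### 2.2 Generic Lines

In this subsection $\nu=0$. Let $P$ be an orthogonal projector on $\mathcal S$ and let $v\ne0$. For $q\in\mathcal S$, define

$$\Gamma=\{Z:\ \mathcal N_P(Z)=q+\tau v\text{ for some }\tau\in\mathbb R\}.$$

Let $\Pi(Z)$ be the projection matrix onto the range of $U$. It plays the role of the basis.

**Lemma 2.2** *For almost every $q$ the following hold.*

1. *$\Gamma$ contains only finitely many singular matrices.*
2. *At a nonsingular $Z\in\Gamma$, the conditions $Jh\in\mathbb Rv$ and $\langle v,h\rangle=0$ imply $h=0$.*
3. *The function $\zeta=\langle v,Z\rangle$ is one-to-one on $\Gamma$, and $\tau$ is a nondecreasing function of $\zeta$.*
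4. *Let $Z\in\Gamma$ be nonsingular. Consider the positive semidefinite matrices in $U+\ker P$, and those in $V+\operatorname{range}P$. The smallest faces of these sets containing $U$ and $V$ have dimensions that sum to at most one.*
5. *The equation $\mathcal N_P(Z)=q$ has at most one solution, and it is nonsingular.*

**Proof.** The matrices with a prescribed inertia in each block form a smooth semialgebraic manifold on which $\mathcal N_P$ is smooth. These finitely many manifolds partition $\mathcal S$. Those consisting of singular matrices have dimension at most $N-1$.

Let $Q$ be the projector onto $v^\perp$. By Sard's theorem, for almost every $q$ the point $Qq$ is a regular value of $Q\mathcal N_P$ on each manifold. The preimage in a singular manifold is then discrete and semialgebraic, hence finite. This proves 1. At a nonsingular point of $\Gamma$, the operator $QJ$ maps onto $v^\perp$.

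Let $h$ be as in 2. Then $\|Jh\|^2\le\langle h,Jh\rangle=0$. Since $J+J^t\succeq0$, we also get $J^th=0$. So $h\in v^\perp$ is orthogonal to the range of $QJ$, and $h=0$.

For two points of $\Gamma$, (2.2) gives $\Delta\tau\,\Delta\zeta\ge(\Delta\tau)^2\|v\|^2$. If two distinct points had $\Delta\zeta=0$, then $\Delta\tau=0$, and $\mathcal N_P$ would be constant on the segment between them. This contradicts 1 and 2, and so proves 3.

The directions of the two faces in 4 are the $h\in\ker P$ with $h=\Pi h\Pi$, and the $h\in\operatorname{range}P$ with $h=(I-\Pi)h(I-\Pi)$. These spaces are orthogonal and lie in $\ker J$, which has dimension at most one by 2.

Finally, apply Sard's theorem to $\mathcal N_P$ itself. For almost every $q$, all solutions are nonsingular and isolated. Convexity gives 5. □

An *arc* is a compact connected subset of $\Gamma$. By part 3 it is homeomorphic to an interval. Its *variation* is

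$$\operatorname{var}=\sup\sum_i\|\Pi(Z_{i+1})-\Pi(Z_i)\|,$$

taken over finite sequences of its nonsingular points, ordered by $\zeta$. Each pivot contributes at least one. The remaining variation measures the rotation of the basis.

**Example 2.3 (TRS)** To minimize $x^tAx-2a^tx$ subject to $\|x\|=s$, the program in [18] uses

$$D(t)=\begin{bmatrix}t&-a^t\\-a&A\end{bmatrix},$$

the cost $D(0)$, and the constraints $\operatorname{trace}U=s^2+1$ and $U_{11}=1$. Let the second right-hand side vary. Then $V=D(t)-\lambda_{\min}(D(t))I$ along $\Gamma$. Where this eigenvalue is simple, with unit eigenvector $y$, we have $U=(s^2+1)yy^t$. Thus $\Gamma$ is the curve searched in [18]. The rank of $U$ can change only at a multiple eigenvalue, that is, in the hard case.

## 3 Paths with Random Data

Let $G$ be a standard Gaussian vector of the Euclidean space $\mathcal S$. We put $\omega=2\sqrt n$ in general and $\omega=\sqrt{2\ln 2n}$ for LP. The standard Gaussian norm estimates give $\mathbb E\|G\|_2\le\omega$ in both cases.

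### 3.1 Pivots

The idea is to bound the speed of the basis by its divergence with respect to the data. The expected divergence is then found by integration by parts.

**Theorem 3.1** *Fix $P$, $\bar q$, $v$ and $R\ge\|v\|^2>0$. Let $q=\bar q+\xi$ with $\xi=\sigma G$. Let $\Gamma'$ be an arc of $\Gamma$, which may depend on $\xi$ and may be empty, on which $|\tau|\le1$ and $|\zeta|\le R$. Then*
$$\mathbb E\operatorname{var}(\Gamma')\le8\sqrt R\,n\omega/\sigma.$$

**Proof.** We first regularize. For $0<\nu\le1$, let $Z$ be the solution of

$$\mathcal N_P(Z)+\nu Z=\bar q+\xi+\tau v,\tag{3.1}$$

where $\mathcal N_P$ is formed with this $\nu$. The left side is smooth and strongly monotone, so $Z$ is a smooth function of $(\xi,\tau)\in\mathcal S\times\mathbb R$. By (2.3), its differentials satisfy

$$\langle d\xi,dZ\rangle+d\tau\,d\zeta\ge\tfrac12\|d\xi+v\,d\tau\|^2.\tag{3.2}$$

In particular $\zeta$ increases with $\tau$. Hence $\xi$ and

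$$\theta=\sqrt R\,\tau+\zeta/\sqrt R$$

are global coordinates. Write $Z_\xi$ and $Z_\theta$ for the partial derivatives in these coordinates.

Let $w$ be a unit vector of $\mathcal S$. Take $d\xi=w$ and $d\theta=0$ in (3.2). Then $d\zeta=-R\,d\tau$. With $x=\|v\|\,|d\tau|$ we get

$$\langle w,Z_\xi w\rangle\ge\tfrac12(1-x)^2+x^2\ge\tfrac13.$$

Next take $d\xi=w$ and $d\theta=\pm2$. Since $d\tau\,d\zeta\le(d\theta)^2/4=1$, we get

$$2|\langle w,Z_\theta\rangle|\le\langle w,Z_\xi w\rangle+1\le4\langle w,Z_\xi w\rangle.\tag{3.3}$$

Now let $\Pi_\nu=\frac12(I+Z|Z|_\nu^{-1})$, so that $0\preceq\Pi_\nu\preceq I$. Its derivative with respect to $Z$ is positive semidefinite. Let it have eigenvalues $a_k\ge0$ and orthonormal eigenvectors $w_k$. Then (3.3) gives

$$\|\partial_\theta\Pi_\nu\|\le\sum_ka_k|\langle w_k,Z_\theta\rangle|\le2\sum_ka_k\langle w_k,Z_\xi w_k\rangle=2\operatorname{div}_\xi\Pi_\nu.$$

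The field $\Pi_\nu$ is smooth and bounded, and its divergence is nonnegative. So Gaussian integration by parts is justified, and for each $\theta$,

$$\mathbb E\operatorname{div}_\xi\Pi_\nu=\sigma^{-2}\,\mathbb E\langle\xi,\Pi_\nu\rangle\le n\omega/\sigma.$$

Consequently

$$\mathbb E\int_{-2\sqrt R}^{2\sqrt R}\|\partial_\theta\Pi_\nu\|\,d\theta\le8\sqrt R\,n\omega/\sigma.\tag{3.4}$$

It remains to let $\nu\downarrow0$. Fix $\xi$ such that Lemma 2.2 holds. Along $\Gamma'$ the function $\theta$ is strictly increasing, and $|\theta|\le2\sqrt R$.

Near a nonsingular point of $\Gamma'$, equation (3.1) and the definition of $\theta$ form a system that is smooth in $(Z,\tau,\nu)$, also at $\nu=0$. Its derivative in $(Z,\tau)$ is invertible there. Indeed, a null vector $(h,\tau')$ has $Jh=\tau'v$ and $\langle v,h\rangle=-R\tau'$. Then $0\le\langle h,Jh\rangle=-R\tau'^2$, so $\tau'=0$, and $h=0$ by Lemma 2.2.

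By the implicit function theorem, $\Pi_\nu\to\Pi$ at the corresponding value of $\theta$. Each sum in the definition of $\operatorname{var}(\Gamma')$ is therefore at most the lower limit of the integrals in (3.4). Fatou's lemma completes the proof. □

### 3.2 Continuation Steps

Now let $0<\nu\le1/10$. We consider legs of the form

$$\mathcal H(Z,\tau):=\mathcal N_{W_\tau}(Z)-q_\tau=0,\qquad0\le\tau\le1,$$

where $W_\tau$ and $q_\tau$ are affine in $\tau$, and $0\preceq W_\tau\preceq\mathcal I$ on $[0,1]$.

**Theorem 3.2** *Let $W_\tau$ be fixed. Suppose that each $q_\tau$ is Gaussian with covariance at least $(c_1/n)\mathcal I$. Let $\mathcal E$ be an event on which, for all $\tau\in[0,1]$, the solution $Z(\tau)$ exists and*
$$\|Z(\tau)\|\le c_2n,\qquad\|\partial_\tau\mathcal H(Z(\tau),\tau)\|\le c_2n,\qquad\|q_\tau-\mathbb Eq_\tau\|\le\sqrt n.$$
*On $\mathcal E$ the leg can be followed in $K$ continuation steps, where*
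$$\mathbb E[1_{\mathcal E}K]=O(n^8\log(n/\nu)).$$
*The implied constant depends only on $c_1,c_2>0$.*

**Proof.** At a point $p=(Z,\tau)$ of the leg, let $d=\min\{1,\lambda_{\min}(|Z|_\nu)\}$. Let $s$ be the smallest of the $N$ singular values of $D\mathcal H=[J,\ \partial_\tau\mathcal H]$, and let $s_1\ge\dots\ge s_N$ be those of $J$. By interlacing, $s\le s_{N-1}\le1$.

*The step length.* Put $Y=|Z|_\nu$. Differentiating $Y^2=Z^2+4\nu^2I$ in directions $h$ and $k$ gives

$$YY_{hk}+Y_{hk}Y=hk+kh-Y_hY_k-Y_kY_h.$$

Hence $\|Y_{hk}\|\le2\|h\|\|k\|/d$. Since $d$ is 1-Lipschitz, $D\mathcal H$ has Lipschitz constant $O(1/d)$ on the ball of radius $d/2$ about $p$.

Let $e$ be the forward unit tangent at $p$. Apply Newton's method, starting at $p$, to the system

$$\mathcal H(p')=0,\qquad\langle e,p'-p\rangle=\ell.$$

The inverse of the derivative at $p$ has norm $1/s$, and the first step has length $\ell$. So Kantorovich's theorem [15, §12.6] applies for all $0\le\ell\le csd$, where $c$ is a small absolute constant. The iteration converges quadratically to a locally unique solution within distance $2\ell$ of $p$. As $\ell$ varies these solutions trace the curve, and $s$ and $d$ change by at most a factor of two.

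We use $\ell=csd$ until $\tau$ exceeds one. By (2.4), $O(\log(n/\nu))$ bisections of the last step then give a point from which Newton's method for $\mathcal H(\cdot,1)=0$ converges quadratically. Thus

$$K=O\left(\log(n/\nu)+\int_0^1\frac{(1+\|\dot Z\|^2)^{1/2}}{sd}\,d\tau\right).$$

Since $\dot Z=-J^{-1}\partial_\tau\mathcal H$, the product of the singular values of $D\mathcal H$ is $(1+\|\dot Z\|^2)^{1/2}\det J$. By interlacing, the integrand is at most

$$\frac{\|D\mathcal H\|_2\,s_1\cdots s_{N-2}}{d\,\det J}.\tag{3.5}$$

*The expectation.* Fix $\tau$, and write $\mathcal N=\mathcal N_{W_\tau}$. Define

$$\chi(Z)=\alpha Z+\alpha'\operatorname{arsinh}(Z/2\nu),\qquad\alpha=n^{-5/2},\qquad\alpha'=n^{-2}/\ln(n/\nu).$$

Then $D\chi=\alpha\mathcal I+H$, where $H\succeq0$ and $\|H\|_2\ge\alpha'/\lambda_{\min}(|Z|_\nu)$.

Put $J_\alpha=J+\alpha\mathcal I$. From $J_\alpha^tJ_\alpha\succeq J^tJ+\alpha^2\mathcal I$ we get

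$$\det J_\alpha\ge\alpha^2s_1\cdots s_{N-2}.$$

By (2.3), the symmetric part of $J_\alpha^{-1}$ is at least $\mathcal I/2$. The Ostrowski–Taussky inequality [11, §7.8] says that a real matrix with positive definite symmetric part has determinant at least that of this part. Therefore

$$\det(J+D\chi)=\det J_\alpha\,\det(\mathcal I+H^{1/2}J_\alpha^{-1}H^{1/2})\ge(1+\tfrac12\|H\|_2)\det J_\alpha\ge\frac{\alpha^2\alpha'}{2d}\,s_1\cdots s_{N-2}.$$

On $\mathcal E$, the quantity (3.5) is thus at most $O(n/(\alpha^2\alpha'))$ times $\det(J+D\chi)/\det J$.

Let $f$ be the density of $q_\tau$. Let $\Omega$ be the set of $Z$ with $\|Z\|\le c_2n$ and $\|\mathcal N(Z)-\mathbb Eq_\tau\|\le\sqrt n$. On $\Omega$ we have $\|\chi\|=O(n^{-3/2})$, and so the covariance bound gives $f(\mathcal N)=O(f(\mathcal N+\chi))$. Both $\mathcal N$ and $\mathcal N+\chi$ are one-to-one. Two changes of variables yield

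$$\mathbb E\left[1_{\mathcal E}\frac{\det(J+D\chi)}{\det J}\right]\le\int_\Omega f(\mathcal N)\det(J+D\chi)\,dZ=O\left(\int f(\mathcal N+\chi)\det(J+D\chi)\,dZ\right)=O(1).$$

Finally $n/(\alpha^2\alpha')=n^8\ln(n/\nu)$, and we integrate over $\tau$. □

## 4 The Simplex Algorithm

If both shifts were simply scaled down to zero, then the solutions would become large relative to the noise, and the bounds of Section 3 would deteriorate. We prevent this by changing the shape of the shifts. Relative to a slow uniform decrease, a bound with a large slack is raised and a bound with a large shadow price is lowered.

A *frame* consists of a nonsingular block diagonal matrix $T$ and a number $\rho>0$. Primal and dual matrices have the coordinates

$$\hat X=\rho^{-1}T^{-1}XT^{-t},\qquad\hat S=\rho^{-1}T^tST.$$

The images of $L$ and $L^\perp$ remain orthogonal complements, so (2.1) holds in every frame. Condition (1.2) becomes

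$$U=\hat X-\hat E\succeq0,\qquad V=\hat S-\hat F\succeq0,\qquad UV=\nu^2I,\qquad\nu=\sqrt\kappa/\rho.$$

We use the constants

$$\eta=\frac1{10^5n},\qquad\gamma=\frac\eta5,\qquad\lambda=\frac{23}{20},\qquad\sigma=\frac1{40\omega}.$$

To *draw shifts in a frame*, sample $\xi=\sigma G$ until $\|\xi\|_2\le1/20$, and set

$$\hat E=I-\xi,\qquad\hat F=I+\xi.$$

By Markov's inequality, each sample is accepted with probability at least $1/2$.

### 4.1 Initialization

The constraints are added one at a time, much as variables are added in [5]. Let $P_j$ be the projector onto the span of $A_1,\dots,A_j$, with $P_0=0$.

**Algorithm Part 1: Initialization**

> Set $T=I$ and $\rho=1/\lambda$, and draw shifts.
>
> Set $B=\lambda I-\hat E$ and $B'=\lambda I-\hat F$. Start from $V=B'$ and $U=\nu^2(B')^{-1}$.
>
> **for** $j=1,\dots,m$: follow the solution of (2.5) as $W$ moves linearly from $P_{j-1}$ to $P_j$.

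For $\kappa=0$, the $j$th leg preserves dual feasibility, complementary slackness and the first $j-1$ constraints. The new multiplier moves until the $j$th constraint holds. This is the dual simplex step of Example 2.3.

Here $I/10\preceq B,B'\preceq I/5$ and $\nu\le1/10$. By Lemma 2.1 the solutions exist, and

$$\operatorname{trace}(U+V)\le n\tag{4.1}$$

throughout Part 1. At the end we have a solution of the shifted problem.

### 4.2 Updating the Shifts

**Algorithm Part 2: Updating**

> **while** $2300\,n\rho^2>\epsilon$:
>
> 1. From the current slacks $U,V$, form $M=(I+\eta U)(I+\eta V)^{-1}$. Set $T_+=TM^{1/2}$ and $\rho_+=(1-\gamma)\rho$.
> 2. Draw shifts in the frame $(T,\rho)$. Follow the solution as the shifts move linearly to these values.
> 3. Draw shifts in the frame $(T_+,\rho_+)$. Follow the solution in the same way.
> 4. Set $(T,\rho)\leftarrow(T_+,\rho_+)$.
>
> **return** $X,S$.

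Since $U$ and $V$ commute, $M$ is symmetric and positive definite. The new frame depends on the old shifts, and Step 2 serves to remove this dependence before Step 3.

After $k$ iterations we have $\rho=\rho_k:=(1-\gamma)^k/\lambda$. So there are $O(n\log(n/\epsilon))$ iterations. The restriction on $\kappa$ ensures that $\nu\le1/10$ in every frame.

### 4.3 Convergence

The next theorem holds for every outcome of the draws.

**Theorem 4.1** *In each iteration of Part 2, all shifted problems on both legs are solvable. Their solutions are feasible for (P) and (D). In the frame $(T,\rho)$ they satisfy*
$$\operatorname{trace}(U+V)\le2001\,n,\qquad\langle X,S\rangle\le2300\,n\rho^2.$$
*The same holds for the returned pair in the final frame.*

**Proof.** We compare the iterates with two feasible pairs. The first is an average of past iterates, and the second is an average of future central pairs.

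Put $(\bar X_0,\bar S_0)=(I,I)$. If $(X,S)$ is the solution used in Step 1 of iteration $k$, put

$$(\bar X_{k+1},\bar S_{k+1})=(1-\lambda\eta)(\bar X_k,\bar S_k)+\lambda\eta\,(X,S).$$

Also put

$$(X^\circ_k,S^\circ_k)=\gamma\sum_{j\ge0}(1-\gamma)^j\big(X(36\rho_{k+j}^2),\,S(36\rho_{k+j}^2)\big).$$

From now on, all matrices are written in frame $k$, and we omit the hats. The $j$th central pair in the last sum has product $36(1-\gamma)^{2j}I$. Its two members therefore add up to at least $12(1-\gamma)^jI$. Since the gap is affine, we obtain

$$X^\circ_k+S^\circ_k\succeq6I,\qquad\langle X^\circ_k,S^\circ_k\rangle\le36n.\tag{4.2}$$

Dropping the term $j=0$ gives

$$(1-\gamma)X^\circ_{k+1}\preceq X^\circ_k,\qquad(1-\gamma)S^\circ_{k+1}\preceq S^\circ_k.\tag{4.3}$$

Let $\bar g_k=\langle\bar X_k,\bar S_k\rangle$ and $\Psi_k=\operatorname{trace}(X^\circ_k+S^\circ_k)$, each computed in frame $k$. We prove by induction that

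$$\bar X_k,\bar S_k\succeq\lambda I,\qquad\bar g_k+\Psi_k\le100n.\tag{4.4}$$

For $k=0$ the first assertion is clear. The second follows from $\bar g_0=\lambda^2n$ and $\Psi_0\le\lambda n+36n/\lambda$, where we have used (2.1).

*Consequences of (4.4).* Consider any shifts with

$$\|E-I\|_2\le1/10,\qquad\|F-I\|_2\le1/10.\tag{4.5}$$

Apply Lemma 2.1 with $B=\bar X_k-E$, $B'=\bar S_k-F$ and $\beta=1/20$. Since $\langle B,B'\rangle\le\bar g_k$, solutions exist and have $\operatorname{trace}(U+V)\le2001n$. They are feasible because $E,F\succ0$. Their gap in this frame is $\langle E+U,F+V\rangle\le2300n$.

From now on let $U,V$ be the slacks in Step 1. Put $u=\operatorname{trace}(U+V)$ and $g=\langle X,S\rangle$. Then

$$\eta u\le0.021,\qquad g\le1.01n+1.05u.\tag{4.6}$$

The shifts drawn in Step 3 are

$$(1-\gamma)M^{1/2}(I-\xi)M^{1/2},\qquad(1-\gamma)M^{-1/2}(I+\xi)M^{-1/2}.\tag{4.7}$$

They satisfy (4.5), because the eigenvalues of $M$ lie between $1/1.021$ and $1.021$. So (4.5) holds along both legs. It remains only to prove (4.4) for $k+1$.

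*The first assertion.* In the next frame, matrices $X$ and $S$ have the coordinates

$$(1-\gamma)^{-1}M^{-1/2}XM^{-1/2},\qquad(1-\gamma)^{-1}M^{1/2}SM^{1/2}.$$

Since $X\succeq0.95I+U$ and $(\lambda-0.95)\eta=\gamma$, we have

$$\bar X_{k+1}\succeq\lambda\big((1-\gamma)I+\eta U\big)\succeq\lambda(1-\gamma)M.$$

Similarly $\bar S_{k+1}\succeq\lambda(1-\gamma)M^{-1}$. These are the required bounds in the next frame.

*The second assertion.* Since the gap is affine,

$$(1-\gamma)^2\bar g_{k+1}=(1-\lambda\eta)\bar g_k+\lambda\eta g.\tag{4.8}$$

For $a\ge0$ and $0\le b\le1$ we have $(1+a)/(1+b)\le1+a-b/2$. Hence

$$M\preceq I+\eta U-\tfrac\eta2V,\qquad M^{-1}\preceq I+\eta V-\tfrac\eta2U.$$

Put $r=\langle V,X^\circ_k\rangle+\langle U,S^\circ_k\rangle$. By (4.3) and (4.2),

$$
\begin{aligned}
(1-\gamma)^2\Psi_{k+1}&\le\langle M^{-1},X^\circ_k\rangle+\langle M,S^\circ_k\rangle\\
&\le\Psi_k+\tfrac32\eta r-\tfrac12\eta\langle U+V,X^\circ_k+S^\circ_k\rangle\\
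&\le\Psi_k+\tfrac32\eta r-3\eta u.
\end{aligned}\tag{4.9}
$$

Apply (2.1) to $(X,S)$ and $(X^\circ_k,S^\circ_k)$. As $E,F\succeq0.95I$, this gives

$$r\le g+36n-0.95\Psi_k.$$

Now add (4.8) and (4.9), and use (4.6):

$$
\begin{aligned}
(1-\gamma)^2(\bar g_{k+1}+\Psi_{k+1})&\le(1-\eta)(\bar g_k+\Psi_k)+\eta(2.65g+54n-3u)\\
&\le100n(1-\eta)+57\eta n\\
&=100n(1-0.43\eta).
\end{aligned}
$$

Since $(1-\gamma)^2\ge1-0.4\eta$, the induction is complete. □

### 4.4 Counting the Steps

**Proof of Theorem 1.1.** The number of legs and the final gap follow from Section 4.2 and Theorem 4.1.

Each leg has the form (2.5), with a parameter in $[0,1]$. The graph of its solution set is compact, and it projects onto $[0,1]$ with nonempty convex fibres. So the solution set is compact and connected.

A leg involves at most two draws. We condition on all earlier draws. This fixes the frames in which the two draws are made; here we use the fact that Step 1 precedes Step 2. We then regard the two draws as unrestricted Gaussians, and let $\mathcal E$ be the event that both are accepted. Since $\Pr(\mathcal E)\ge1/4$, the true expected cost is at most $4\,\mathbb E[1_{\mathcal E}\cdot\text{cost}]$.

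*Legs in Part 1.* For every $W$, the data in (2.5) equal a fixed vector plus $\xi$. Let $q$ be the data for $W=P_j$. The $j$th leg satisfies

$$\mathcal N_{P_j}(Z)=q+\langle A_j,U-B\rangle A_j.$$

For $\kappa=0$, (4.1) shows that Theorem 3.1 applies with $v=2nA_j$ and $R=4n^2$. We take $\Gamma'$ to be the leg on $\mathcal E$ and empty otherwise. The expected variation is $O(n^2\omega^2)$.

*Legs in Part 2.* Work in the frame $(T,\rho)$, and let $P$ be the projector onto the image of $L^\perp$. Up to a fixed vector, the data are $-P\hat E+(\mathcal I-P)\hat F$. For a draw in this frame, the random part is $\xi$. For a draw in the next frame it is $\mathcal B\xi$, where (4.6) and (4.7) give $\|\mathcal B-\mathcal I\|_2\le1/10$. So the endpoints $q_0,q_1$ of the data segment are independent Gaussians, each with covariance at least $\sigma^2\mathcal I/2$.

The direction of the segment is

$$v=q_1-q_0=\Delta\hat F-P(\Delta\hat E+\Delta\hat F).$$

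A draw in this frame has $\hat E+\hat F=2I$. Also $\|M^{\pm1/2}-I\|\le\eta u\le0.021$. By (4.7), an accepted draw in the next frame therefore has $\|\hat E+\hat F-2I\|\le1/10$. Hence on $\mathcal E$ we have $\|v\|_2\le1$, and so

$$\|v\|^2\le n,\qquad|\langle v,Z\rangle|\le2001n\quad\text{along the leg}.$$

Write $q_i=q_i'+e_i$, where the four terms are independent and the $e_i$ are centered Gaussians with covariance $\sigma^2\mathcal I/2$. Condition on $q_0'$, $q_1'$ and $e_1-e_0$. Then $v$ is fixed, and $q_0$ is a fixed vector plus $(e_0+e_1)/2$, which is distributed as $(\sigma/2)G$.

If $\|v\|^2>n$, then $\mathcal E$ fails. Otherwise, for $\kappa=0$, Theorem 3.1 applies with $R=2001n$. The expected variation is $O(n^{3/2}\omega^2)$.

*Part 1 of the theorem.* We have just seen that Lemma 2.2 applies to every leg with probability one. So each leg is an arc with the stated extreme point property. The data at its ends have densities, so the solutions there are unique and nonsingular. The legs therefore join continuously, with no pivot at a junction. Their total expected variation is

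$$O\big(\omega^2(mn^2+n^{5/2}\log(n/\epsilon))\big).$$

Substituting the two values of $\omega$ gives both pivot bounds.

*Part 2 of the theorem.* On every leg, the data at each fixed parameter value are Gaussian, with covariance at least $\sigma^2\mathcal I/4$. Here $\sigma^2\ge1/(6400n)$. On $\mathcal E$ the data are within $\sqrt n$ of their mean, and $\|Z\|=O(n)$ by (4.1) and Theorem 4.1.

The derivative $\partial_\tau\mathcal H$ equals $\langle A_j,U+V-B-B'\rangle A_j$ during the initialization and $-v$ afterwards. It has norm $O(n)$ in both cases. Theorem 3.2 now applies to each leg, with $\nu\ge\sqrt\kappa$. Summing over the legs completes the proof. □

## 5 Conclusion

### 5.1 Summary

The parametric step used for (TRS) in [18] leads to a simplex method for general SDP. From a central starting point, its expected complexity is polynomial in the dimension and in the number of digits of accuracy.

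Two facts account for this. Monotonicity bounds the movement of the basis, rotation included, by a divergence whose expectation is small. A multiplicative update keeps the shifts at the scale of the slacks, so that the same bound holds for each leg as the gap tends to zero.

### 5.2 Limitations

The shifts are essential, and they need not be small relative to the variables. The iterates of Part 2 lie on the boundary of the shifted sets, but inside the original ones. As in [12], the result therefore gives no bound on the diameter of polyhedra and no polynomial monotone pivot rule for LP.

Our exponents are much larger than those of interior-point methods, and we have not run numerical tests. The continuation steps use dense linear algebra. It remains open whether comparable bounds hold when they are replaced by warm-started Lanczos computations, as in [18].
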